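# A Short Proof of Nearly-Linear Time Exact Community Recovery in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou, and So (2020) showed that the power method, followed by a generalized power method, recovers both communities of the binary symmetric stochastic block model whenever $\sqrt{\alpha}-\sqrt{\beta}>\sqrt{2}$. Each stage takes $O(\log n/\log\log n)$ iterations, and the failure probability is $n^{-\Omega(1)}$. We give a short, self-contained proof of this theorem for the same algorithm. The proof follows one quantity through both stages: the distance from the iterate to the line spanned by the true labels. It needs no eigengap estimate, no perturbation theorem, and no result from random matrix theory. Every probability estimate is derived from first principles.

## 1. Introduction

The stochastic block model (SBM) is a standard test case for methods that look for communities in a graph. In its binary symmetric form, $n$ vertices are split into two hidden halves. Edges appear independently, with probability $p=\alpha\log(n)/n$ inside a half and $q=\beta\log(n)/n$ between the halves, where $\alpha>\beta>0$ are fixed. Exact recovery asks for the whole partition, with no vertex misplaced. It can be achieved with high probability when $\sqrt\alpha-\sqrt\beta>\sqrt2$, and cannot when $\sqrt\alpha-\sqrt\beta<\sqrt2$ (Abbe et al., 2016; Mossel et al., 2014).

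Wang et al. (2020) reached this threshold in nearly-linear time with a very simple algorithm. It runs the power method (PM) on a centered adjacency matrix. It then switches to a generalized power method (GPM), in which normalization is replaced by taking signs. Our aim is to give this algorithm an equally simple analysis.

### 1.1. Related Works

The proof of Wang et al. (2020) passes through the leading eigenvector of the centered matrix. Weyl's inequality gives an eigengap, the eigengap gives convergence of the PM, and the Davis–Kahan theorem relates the eigenvector to the true labels. The GPM is then handled by a local contraction estimate with a quadratic error term, together with a one-step convergence lemma. The proof also imports two results: the bound $\|A-\mathbb{E}A\|=O(\sqrt{\log n})$ for the adjacency matrix $A$ (Lei & Rinaldo, 2015), and a tail bound for differences of binomials (Abbe et al., 2020).

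Later work retains these tools. Wang et al. (2022) treat a variant with a balance constraint, again using the same norm bound, Weyl's inequality, and the Davis–Kahan theorem. Wang et al. (2021) treat several communities from a given initial point, using both imported results, two phases of contraction, and a one-step lemma. Mao & Zhang (2023) avoid the Davis–Kahan theorem for a different spectral algorithm, but their recovery condition loses a polylogarithmic factor. The norm bound is itself substantial. Its proofs use the combinatorial method of Feige & Ofek (2005), or general random matrix theorems combined with concentration of measure (Hajek et al., 2016).

Several ideas below come from earlier work.

- Counting sign errors against a margin is the mechanism of Wang et al. (2020, Lemma 6). Hajek et al. (2016) compare the same margin with the noise orthogonal to the labels in their dual certificate. Our Lemma 3 repeats the Chernoff calculation of Abbe et al. (2020).
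- It is classical that the PM estimates the largest eigenvalue without a gap (O'Leary et al., 1979; Dixon, 1983; Kuczyński & Woźniakowski, 1992). The monotonicity used in Proposition 1 is also classical.
- The last step of Lemma 1 is a coarse, continuous form of the level-splitting argument of Bilu & Linial (2006, Lemma 3.3); see also Lev (2015). The union bound before it is a simple relative of the discrepancy estimate of Feige & Ofek (2005).

### 1.2. Our Contribution

The algorithm and the theorem are due to Wang et al. (2020). Our contribution is the proof, which rests on three observations.

(i) The normalizing constants of the PM never decrease. This bounds the distance from its output to the line through the true labels directly, so Weyl's inequality, the eigenvector expansion, and the Davis–Kahan theorem all drop out.

(ii) The GPM contracts the same distance throughout a cone of fixed aperture. No quadratic term appears, and this one inequality gives both termination and correctness of the output.

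(iii) The iteration count only requires the noise to be smaller than the signal by some power of $\log n$. Hence $\|A-\mathbb{E}A\|=O((\log n)^{3/4})$ is enough, and this follows from union bounds and one integral.

Section 2 states the results. Sections 3 and 4 treat the two stages, and Section 5 combines them. The appendix proves the three probabilistic lemmas. No cited result is used in any proof.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The all-one vector is $\mathbf 1$, and $E=\mathbf 1\mathbf 1^\top$. The map $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}(0)=1$. Logarithms are natural, and implied constants depend only on $\alpha$ and $\beta$. Throughout, $n\ge4$ is even and large enough that $p\le 1$.

## 2. Main Results

We use the model and algorithm of Wang et al. (2020) without change.

**Model 1.** *Fix $x^*\in\{\pm1\}^n$ with $\mathbf 1^\top x^*=0$. The matrix $A$ is symmetric, and its entries $a_{ij}$ with $i\le j$ are independent Bernoulli variables. The mean of $a_{ij}$ is $p=\alpha\log(n)/n$ if $x_i^*=x_j^*$, and $q=\beta\log(n)/n$ otherwise.*

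**Algorithm 1.** The input is $A$ and a positive integer $N$.

1. Form $B=A-\rho E$, where $\rho=\mathbf 1^\top A\mathbf 1/n^2$.
2. Draw $y^0$ uniformly from the unit sphere, independently of $A$.
3. (PM) For $k=1,\dots,N$, let $y^k=By^{k-1}/\|By^{k-1}\|$.
4. (GPM) Let $x^0=\sqrt n\,y^N$. For $k=1,2,\dots$, let $x^k=\operatorname{sgn}(Bx^{k-1})$, and return $x^k$ as soon as $x^k=x^{k-1}$.

**Theorem 1.** *Fix $\alpha>\beta>0$ with $\sqrt\alpha-\sqrt\beta>\sqrt2$, let $A$ follow Model 1, and put*
$$K=\left\lceil \frac{5\log n}{\log\log n}\right\rceil .$$
*With probability at least $1-n^{-\Omega(1)}$, Algorithm 1 with any $N\ge K$ returns $x^*$ or $-x^*$ after at most $K+1$ generalized power iterations. In particular, $O(\log n/\log\log n)$ iterations suffice in each stage.*

Since $A$ is sparse, the running time follows.

**Corollary 1.** *In the setting of Theorem 1, take $N=K$. With probability at least $1-n^{-\Omega(1)}$, Algorithm 1 returns $x^*$ or $-x^*$ in $O(n\log^2 n/\log\log n)$ time.*

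## 3. Analysis of the Power Method

Let
$$P=I-\frac1n x^*x^{*\top},\qquad \Delta=A-\mathbb EA .$$
Thus $P$ is an orthogonal projection, and $\|Px\|$ is the distance from $x$ to the line through $x^*$. Since $\mathbb EA=\frac{p+q}2E+\frac{p-q}2x^*x^{*\top}$ and $\mathbf 1^\top x^*=0$, we have
$$B=\frac{p-q}{2}\,x^*x^{*\top}+\Delta-\frac{\mathbf 1^\top\Delta\mathbf 1}{n^2}\,E .$$
The projection $P$ annihilates the first term. The last term has norm $|\mathbf 1^\top\Delta\mathbf 1|/n\le\|\Delta\|$. Therefore
$$\|PB\|=\|BP\|\le2\|\Delta\|. \tag{1}$$

The first stage needs a bound on this noise and a bound on the starting point. Both are proved in Appendix A.

**Lemma 1.** *Let $c=6\alpha+12$. With probability at least $1-2/n$,*
$$\max_i\sum_j|\Delta_{ij}|\le c\log n\qquad\text{and}\qquad\|\Delta\|\le 2c(\log n)^{3/4}. \tag{2}$$

**Lemma 2.** *Let $w$ be a unit eigenvector of $B$, chosen as a function of $A$, whose eigenvalue has absolute value $\|B\|$. With probability at least $1-2n^{-1/3}$,*
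$$|w^\top y^0|\ge 1/n. \tag{3}$$

The analysis of the PM is now deterministic.

**Proposition 1.** *If $B\ne0$ and (3) holds, then the PM iterates are well defined, and for every $N\ge1$,*
$$\|Py^N\|\le n^{1/N}\,\frac{\|BP\|}{\|B\|}.$$

*Proof.* By (3), $\|B^ky^0\|\ge|w^\top B^ky^0|\ge\|B\|^k/n>0$ for all $k$, so no division by zero occurs. Put $r_k=\|By^{k-1}\|$. By the symmetry of $B$ and the Cauchy–Schwarz inequality,
$$r_k=(y^k)^\top By^{k-1}\le\|By^k\|=r_{k+1}.$$
Hence
$$r_N^N\ge r_1\cdots r_N=\|B^Ny^0\|\ge\|B\|^N/n .$$
The claim follows because $\|Py^N\|=\|PBy^{N-1}\|/r_N\le\|BP\|/r_N$. $\square$

## 4. Analysis of the Generalized Power Method

The threshold enters only through the next lemma, which is proved in Appendix B. It says that each vertex has many more neighbors in its own community than in the other one.

**Lemma 3.** *If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then there are constants $\gamma,\eta>0$ such that, with probability at least $1-n^{-\eta}$,*
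$$x_i^*(Bx^*)_i\ge\mu:=\gamma\log n\qquad\text{for all }i. \tag{4}$$

Write $\delta(x)=\min\{\|x-x^*\|,\|x+x^*\|\}$. Both $x^*$ and $-x^*$ lie on the line through $x^*$, so $\|Px\|\le\delta(x)$.

**Proposition 2.** *Suppose that (4) holds. If $\|x\|=\sqrt n$ and $\|Px\|\le\sqrt n/2$, then*
$$\delta\big(\operatorname{sgn}(Bx)\big)\le\frac{4\|BP\|}{\mu}\,\|Px\| .$$

*Proof.* Write $x=bx^*+Px$ and $\sigma=\operatorname{sgn}(b)$. Then $b^2=1-\|Px\|^2/n\ge3/4$, so $|b|\ge1/2$. By (4),
$$\sigma x_i^*(Bx)_i=|b|\,x_i^*(Bx^*)_i+\sigma x_i^*(BPx)_i\ge\frac\mu2-|(BPx)_i| .$$
Thus $\operatorname{sgn}(Bx)$ can differ from $\sigma x^*$ only in coordinates where $|(BPx)_i|\ge\mu/2$. Any such difference has absolute value $2$, so
$$|\operatorname{sgn}(Bx)_i-\sigma x_i^*|\le\frac4\mu\,|(BPx)_i|\qquad\text{for all }i.$$
Take Euclidean norms and use $BPx=(BP)(Px)$. $\square$

## 5. Proofs of Main Results

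*Proof of Theorem 1.* By Lemmas 1–3, the bounds (2), (3), and (4) hold together with probability at least $1-2/n-2n^{-1/3}-n^{-\eta}$. Assume that they do. Put $\kappa=(\log n)^{-1/5}<1$, so that $\kappa^K\le1/n$. By (1) and (2), for all sufficiently large $n$,
$$\frac{4\|BP\|}{\mu}\le\frac{16c}{\gamma(\log n)^{1/4}}\le\kappa .$$

By (4), $\|B\|\ge x^{*\top}Bx^*/n\ge\mu$. Also, $n^{1/N}\le1/\kappa$ for $N\ge K$. Proposition 1 therefore gives $\|Px^0\|\le\sqrt n/4$.

Consider the sequence $x^k$ with the stopping rule ignored. Every term has norm $\sqrt n$, so Proposition 2 and induction give
$$\|Px^k\|\le\delta(x^k)\le\kappa\|Px^{k-1}\|\le\kappa^k\sqrt n/4\qquad\text{for all }k\ge1. \tag{5}$$
In particular, $\delta(x^K)<2$. Distinct vectors in $\{\pm1\}^n$ are at distance at least $2$, so $x^K=\pm x^*$. Then (4) gives $x^{K+1}=x^K$.

The algorithm thus stops at some $k\le K+1$. At that step $x^k=x^{k-1}$, and (5) yields
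$$\delta(x^k)\le\kappa\|Px^k\|\le\kappa\,\delta(x^k).$$
Hence $\delta(x^k)=0$, and the output is $x^*$ or $-x^*$. $\square$

*Proof of Corollary 1.* By (2), each row of $A$ has at most $c\log n+np=(c+\alpha)\log n$ nonzero entries. So $\rho$ and each product $Bv=Av-\rho(\mathbf 1^\top v)\mathbf 1$ can be computed in $O(n\log n)$ time. By Theorem 1, there are at most $2K+1$ iterations in all. $\square$

## 6. Concluding remarks

Both stages of Algorithm 1 are governed by the single ratio $\|BP\|/\mu$. The elementary bound in Lemma 1 affects only the constant in the iteration count and how large $n$ must be. If one substitutes the known bound $\|\Delta\|=O(\sqrt{\log n})$, Section 5 applies with $\kappa$ of order $(\log n)^{-1/2}$. The two stages then take at most $(2+o(1))\log n/\log\log n$ and $(1+o(1))\log n/\log\log n$ iterations, which are the counts obtained inside the proof of Wang et al. (2020).

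## References

Abbe, E., Bandeira, A. S., and Hall, G. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1):471–487, 2016.

Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics*, 48(3):1452–1474, 2020.

Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

Dixon, J. D. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM Journal on Numerical Analysis*, 20(4):812–814, 1983.

Feige, U. and Ofek, E. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27(2):251–275, 2005.

Hajek, B., Wu, Y., and Xu, J. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Transactions on Information Theory*, 62(5):2788–2797, 2016.

Kuczyński, J. and Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13(4):1094–1122, 1992.

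Lei, J. and Rinaldo, A. Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43(1):215–237, 2015.

Lev, V. F. Discrete norms of a matrix and the converse to the expander mixing lemma. *Linear Algebra and its Applications*, 483, 2015. arXiv:1410.5968.

Mao, X. and Zhang, J. On the power of SVD in the stochastic block model. arXiv:2309.15322, 2023.

Mossel, E., Neeman, J., and Sly, A. Consistency thresholds for binary symmetric block models. arXiv:1407.1591, 2014.

O'Leary, D. P., Stewart, G. W., and Vandergraft, J. S. Estimating the largest eigenvalue of a positive definite matrix. *Mathematics of Computation*, 33(148):1289–1292, 1979.

Wang, P., Zhou, Z., and So, A. M.-C. A nearly-linear time algorithm for exact community recovery in stochastic block model. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 2020.

Wang, P., Liu, H., Zhou, Z., and So, A. M.-C. Optimal non-convex exact recovery in stochastic block model via projected power method. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139, 2021.

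Wang, P., Zhou, Z., and So, A. M.-C. Non-convex exact community recovery in stochastic block model. *Mathematical Programming*, 195, 2022. arXiv:2006.15843.

## Appendix

For a Bernoulli variable $\xi$ with mean $r$ and any real $t$,
$$\mathbb E\,e^{t\xi}=1+r(e^t-1)\le\exp\big(r(e^t-1)\big). \tag{6}$$
All tail bounds for $A$ below come from (6) and Markov's inequality.

### A. Proofs of the Lemmas in Section 3

#### 1. Proof of Lemma 1

Write $\ell=\log n\ge1$.

*Row sums.* By (6), $\mathbb E\exp(\sum_ja_{ij})\le e^{(e-1)np}\le n^{2\alpha}$. Hence $\sum_ja_{ij}>(2\alpha+2)\ell$ has probability at most $n^{-2}$. So with probability at least $1-1/n$, every row satisfies
$$\sum_j|\Delta_{ij}|\le\sum_ja_{ij}+np\le c\ell. \tag{7}$$

*Sign vectors.* We claim that with probability at least $1-1/n$, for every $S\subseteq\{1,\dots,n\}$ and all $u,v\in\{0,\pm1\}^n$ supported in $S$,
$$|u^\top\Delta v|\le c\sqrt\ell\,|S|. \tag{8}$$
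Fix $S,u,v$ with $|S|=m\ge1$. Put $L=\log(en/m)\ge1$ and $\theta=L/\sqrt\ell$. We can write
$$\tfrac12u^\top\Delta v=\sum_{i\le j}h_{ij}(a_{ij}-\mathbb Ea_{ij}),$$
where $|h_{ij}|\le1$ and at most $m^2$ of the $h_{ij}$ are nonzero. For $|h|\le1$,
$$e^{\theta h}-1-\theta h\le\sum_{k\ge2}\frac{L^k}{\ell^{k/2}\,k!}\le\frac{e^L}{\ell}=\frac{en}{m\ell}.$$
So (6) and independence give
$$\mathbb E\exp\Big(\frac\theta2\,u^\top\Delta v\Big)\le\exp\Big(m^2p\cdot\frac{en}{m\ell}\Big)=e^{e\alpha m}\le e^{3\alpha mL}.$$
By Markov's inequality,
$$\mathbb P\big(u^\top\Delta v>c\sqrt\ell\,m\big)\le e^{3\alpha mL-cmL/2}=e^{-6mL}.$$
There are $\binom nm9^m\le e^{4mL}$ triples $(S,u,v)$ with $|S|=m$. Their total failure probability is at most $e^{-2mL}\le n^{-2}$, because $mL=m\log(en/m)$ increases on $[1,n]$ and exceeds $\log n$ at $m=1$. Summing over $m$, and noting that $-u$ is counted along with $u$, proves the claim.

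*Arbitrary vectors.* Assume (7) and (8), and let $z$ be a unit vector. For $t>0$, let $u_t$ have $i$-th entry $\operatorname{sgn}(z_i)$ if $|z_i|>t$, and $0$ otherwise. Let $m(t)$ be the size of its support. Integrating coordinate by coordinate gives
$$z=\int_0^\infty u_t\,dt,\qquad\int_0^\infty2t\,m(t)\,dt=\|z\|^2=1 .$$
For $s\le t$, the support of $u_t$ lies in that of $u_s$. Thus $|u_s^\top\Delta u_t|$ is at most $c\sqrt\ell\,m(s)$ by (8), and at most $c\ell\,m(t)$ by (7). Put $R=\ell^{1/4}$. Using the first bound when $t\le Rs$ and the second when $s<t/R$, we obtain
$$
\begin{aligned}
|z^\top\Delta z|&\le2\iint_{0<s\le t}|u_s^\top\Delta u_t|\,ds\,dt\\
&\le2c\sqrt\ell\int_0^\infty Rs\,m(s)\,ds+2c\ell\int_0^\infty\frac tR\,m(t)\,dt\\
&=c\sqrt\ell\,R+\frac{c\ell}{R}=2c\,\ell^{3/4}.
\end{aligned}
$$
Since $\Delta$ is symmetric, this bounds $\|\Delta\|$. $\square$

#### 2. Proof of Lemma 2

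Condition on $A$, and represent $y^0$ as $g/\|g\|$ for a standard Gaussian vector $g$. If (3) fails, then $\|g\|>n^{2/3}$ or $|w^\top g|<n^{-1/3}$. The first event has probability at most $n^{-1/3}$ by Markov's inequality, since $\mathbb E\|g\|^2=n$. So does the second, since $w^\top g$ is standard normal and its density is below $1/2$. $\square$

### B. Proof of the Lemma in Section 4

#### 1. Proof of Lemma 3

Define $\eta>0$ by $(\sqrt\alpha-\sqrt\beta)^2/2=1+2\eta$, and put $t=\frac12\log(\alpha/\beta)$ and $\gamma=\eta/t$. Since $Ex^*=0$,
$$M_i:=x_i^*(Bx^*)_i=\sum_jx_i^*x_j^*a_{ij}.$$
This sum adds $n/2$ Bernoulli variables of mean $p$ and subtracts $n/2$ of mean $q$, all independent. By (6) and $\alpha e^{-t}=\beta e^t=\sqrt{\alpha\beta}$,
$$\mathbb E\,e^{-tM_i}\le\exp\Big(\frac{\log n}{2}\big[\alpha(e^{-t}-1)+\beta(e^t-1)\big]\Big)=n^{-1-2\eta}.$$
Markov's inequality gives $\mathbb P(M_i<\gamma\log n)\le n^{t\gamma-1-2\eta}=n^{-1-\eta}$. A union bound over $i$ proves (4). $\square$
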